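# A Short Convergence Proof of the Rank-Two Feasible Direction Algorithm for Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Mu and Zhang for their rank-two feasible direction algorithm. The cost matrix is symmetric positive definite, of order $n$ and condition number $\kappa$. The initial point is feasible, and a row with zero gradient is left unchanged. We clear the denominators in the iteration and derive the theorem from the resulting matrix equation. Every nonzero step is an ascent step, every accumulation point is a KKT point, and at most $n(\kappa-1)/\epsilon^2$ steps have length at least $\epsilon$. These conclusions are known. The contribution is the proof, which needs no linear maximization subproblem, gap function, or variational inequality.

## 1. Introduction

This note concerns an algorithm for the binary quadratic program

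$$
\min\ x^TQx+2r^Tx\qquad\text{s.t.}\quad x\in\{-1,1\}^m, \tag{1}
$$

where $Q\in\mathbb R^{m\times m}$ is symmetric and $r\in\mathbb R^m$.

Problem (1) contains max-cut and is therefore NP-hard. Goemans and Williamson [1] approximated max-cut by rounding a semidefinite relaxation. Burer, Monteiro, and Zhang [2] reduced the number of variables by restricting the rank to two. Liu, Wang, and Liu [3] applied a feasible direction method to a low-rank model. Mu and Zhang [4] gave such a method for the rank-two model. Their main theoretical result, spread over Lemmas 1–6 of [4], consists of ascent, the KKT property of accumulation points, and an iteration bound.

The algorithm is an instance of the generalized power method of Journée et al. [5]. In complex notation it was studied by Soltanalian and Stoica [6] and by Boumal [7]. Short convergence proofs for the general method were given by Felzenszwalb, Klivans, and Paul [8] and by Aktaş and Kroer [9]. The proofs in [5, 7–9] treat a step as the maximization of a linear function. Their conclusion about limit points must then be translated into a statement about multipliers.

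Here we work with the multipliers from the start. For a positive definite cost matrix and a feasible initial point, one equation describes the step, gives the exact increase of the objective, and becomes the KKT condition in the limit. The idea is adapted from the analysis of the sequential Mixing method by Wang, Chang, and Kolter [10]. The proof in Section 3 uses no result from these papers, and Section 4 compares it with the earlier proofs.

## 2. The Rank-Two Relaxation and Its KKT Condition

We first recall the model of [4]. Put

$$
n=m+1,\qquad C_1=\begin{pmatrix}Q&r\\ r^T&0\end{pmatrix},\qquad C=(\lambda_{\max}(C_1)+1)I-C_1 .
$$

Problem (1) is equivalent to maximizing $z^TCz$ over $z\in\{-1,1\}^n$. From now on, $C$ may be any real symmetric positive definite matrix. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. Let $A_i$ be row $i$ of $A$, and let $|A_i|$ be its Euclidean length. Replacing each sign by a unit vector in the plane gives

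$$
\max\ f(V)=\langle V,CV\rangle\qquad\text{s.t.}\quad V\in\mathbb R^{n\times2},\quad |V_i|=1,\ \ i=1,\dots,n. \tag{2}
$$

The columns of $V$ are the vectors $x,y$ of [4]. We have $\nabla f(V)=2CV$. A feasible $V$ has $\|V\|^2=n$, so $n\lambda_{\min}\le f(V)\le n\lambda_{\max}$.

As in [4, (12)], a feasible $V$ is a *KKT point* if $CV=DV$ for some nonzero diagonal matrix $D$ with nonnegative entries. Define

$$
D(V)=\operatorname{Diag}\bigl(|(CV)_1|,\dots,|(CV)_n|\bigr).
$$

This matrix is continuous in $V$. It is nonzero for feasible $V$, because $C$ is nonsingular. Hence a feasible $V$ is a KKT point whenever

$$
CV=D(V)\,V. \tag{3}
$$

## 3. The Convergence of the Rank-Two Feasible Direction Algorithm

Starting from a feasible $V^0$, the algorithm sets

$$
V_i^{k+1}=\frac{(CV^k)_i}{|(CV^k)_i|},\qquad i=1,\dots,n,\qquad d^k=V^{k+1}-V^k. \tag{4}
$$

The denominator can vanish, a case not treated in [4]. For example, $Q=3$ and $r=-2$ give $C=\left(\begin{smallmatrix}2&2\\2&5\end{smallmatrix}\right)$, and the rows $(1,0)$, $(-1,0)$ give $(CV)_1=0$. Following [7], we put $V_i^{k+1}=V_i^k$ when $(CV^k)_i=0$. This changes nothing where (4) is defined.

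All iterates have unit rows and are therefore feasible. With $D_k=D(V^k)$, they satisfy

$$
\boxed{\,CV^k=D_kV^{k+1}.\,} \tag{5}
$$

**Lemma 1.** *For every $k\ge0$,*

$$
\langle\nabla f(V^k),d^k\rangle=\langle d^k,D_kd^k\rangle,\qquad
f(V^{k+1})-f(V^k)=\langle d^k,(C+D_k)d^k\rangle. \tag{6}
$$

*Proof.* Unit vectors $v,w$ satisfy $2w\cdot(w-v)=|w-v|^2$. Applying this to each row and using (5), we get

$$
2\langle CV^k,d^k\rangle=2\langle D_kV^{k+1},d^k\rangle=\langle d^k,D_kd^k\rangle .
$$

This is the first formula. Adding $\langle d^k,Cd^k\rangle$ to both sides gives the second. $\square$

**Theorem 2.** *Let $C$ be symmetric positive definite and let $V^0$ be feasible. The iterates defined above have the following properties.*

1. *If $d^k=0$, then $V^k$ is a KKT point. Otherwise $\langle\nabla f(V^k),d^k\rangle>0$ and $f(V^{k+1})>f(V^k)$.*
2. *We have $\sum_{k\ge0}\|d^k\|^2\le n(\kappa-1)$, so $d^k\to0$. For each $\epsilon>0$, the first index $K$ with $\|d^K\|<\epsilon$ satisfies $K\le\lfloor n(\kappa-1)/\epsilon^2\rfloor$.*
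3. *Every accumulation point of $(V^k)$ is a KKT point.*

*Proof.* 1. If $d^k=0$, then (5) is (3). Otherwise some row moves, so its entry in $D_k$ is positive, and both quantities in (6) are positive.

2. Summing (6) over $k<N$ gives

$$
\lambda_{\min}\sum_{k<N}\|d^k\|^2\le f(V^N)-f(V^0)\le n(\lambda_{\max}-\lambda_{\min}).
$$

Letting $N\to\infty$ bounds the series. Taking $N=K$ gives $K\epsilon^2\le n(\kappa-1)$.

3. Let $V^k\to V^*$ along a subsequence. Then $V^*$ is feasible, and $V^{k+1}=V^k+d^k\to V^*$ along the same subsequence. The limit of (5) is (3) at $V^*$. $\square$

Part 1 contains Lemmas 1 and 2 of [4], part 2 contains Lemmas 5 and 6, and part 3 contains Lemma 3. Their Lemma 4 is an auxiliary trace inequality.

The iteration bound in [4] is $\lfloor n\kappa/\epsilon^2\rfloor$. It counts the $K$ steps that fail the stopping test, so part 2 implies it for every $\epsilon>0$. If $\epsilon^2\le n$, we even have $K+1\le\lfloor n\kappa/\epsilon^2\rfloor$. The spare iteration can pay for the final test. Alternatively, it can pay for an infeasible initial point at which (4) is defined, since $V^1$ is then feasible.

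It remains to count operations. One iteration takes $O(n^2)$ arithmetic operations and $n$ square roots. Given $C$, the total cost is therefore

$$
O\bigl(n^2+(\kappa-1)n^3/\epsilon^2\bigr),
$$

which is $O(\kappa n^3/\epsilon^2)$ for $\epsilon^2\le n$. Replacing $C$ by $C+(\operatorname{tr}C)I$ adds a constant to the objective in (2) and makes $\kappa<2$. For this shifted iteration the cost is $O(n^3/\epsilon^2)$ in the same range of $\epsilon$, as stated in [4].

## 4. Comparison with Earlier Proofs

### 4.1. The Steps Removed

The shortest earlier route known to us is the proof of [8, Theorem 1], applied to the variable $C^{1/2}V$. The arguments of [7, Lemmas 7–9] and [9, Lemma 2.3 and Theorem 2.4] are similar. Carried out for (2), they require the steps in the middle column.

| Task | Route of [7–9] | Section 3 |
|---|---|---|
| Describe a step | Prove by Cauchy–Schwarz that it maximizes a linear function | Clear denominators |
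| Estimate the increase | Combine maximality with an expansion or a convexity inequality | Identity (6) |
| Bound the steps | Telescoping sum | Telescoping sum |
| Treat a limit point | Prove that it maximizes its own linearization, by contradiction [8, 9] or through a gap function [7] | Take the limit in (5) |
| Find multipliers | Use the equality case of Cauchy–Schwarz in each row | Already present in (5) |

Thus the passage to a linear subproblem and back disappears, together with the separate argument that limit points solve that subproblem. The telescoping sum is the same in all these proofs, including that of [4]. The earlier arguments are already short, so the saving is modest. Those of [8, 9] also cover general compact sets, whereas ours uses the unit rows.

Equation (5) also justifies the limit step, which is asserted without details in [4, Lemma 3]. The update (4) may be discontinuous where a row of $CV$ vanishes. Both sides of (5) are continuous in $(V^k,V^{k+1})$ everywhere.

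### 4.2. The Origin of the Ideas

Wang, Chang, and Kolter [10] write their sequential update as a matrix equation involving the diagonal matrix of normalizing factors. They use it to compute the change in the objective, and they note the analogy with the Gauss–Seidel method. Lemma 1 is the counterpart for simultaneous, or Jacobi, updates. It can also be read as the classical energy identity for a matrix splitting (see [11]), applied to $D_k-C$. The analysis of the undamped method in [10] assumes that the normalizing factors stay away from zero. Here the term $C$ in (6) makes that assumption unnecessary.

The constant $\kappa-1$ in Theorem 2 is smaller than the $\kappa$ of [4], but it already follows from [5, Theorem 4]. Convergence of the whole sequence is a stronger conclusion, not claimed in [4] or here. It is obtained in [9, Theorem 3.2] from the Kurdyka–Łojasiewicz inequality.

## 5. Conclusion

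For a positive definite cost matrix and a feasible initial point, the convergence theorem of [4] follows from the equation $CV^k=D_kV^{k+1}$. Pairing this equation with the step gives ascent and the iteration bound, and passing to the limit gives the KKT condition. The proof of Theorem 2 holds unchanged for any number of columns of $V$. It makes no assertion about global optimality or about the quality of the rounded binary solution.
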